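# CONTINUOUS TIME MARKOV GAMES WITH COUNTABLE STATE AND ACTION SPACES AND BOREL PAYOFFS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two players control a continuously observed jump process on a countable state space $\mathbf S$. In state $i$, player I holds an action $a\in\mathbf A(i)$ and player II an action $b\in\mathbf B(i)$. Both sets are nonempty and countable, and actions may be changed at any time. The process jumps to $j\ne i$ at the rate $q_{ij}(a,b)$. Put $q_i(a,b)=\sum_{j\ne i}q_{ij}(a,b)$. In Sections 1–3 we assume:

ASSUMPTION 1. $q_{ij}(a,b)\ge0$ and $q_i(a,b)<\infty$.

ASSUMPTION 2. $\mathbf S$ is the union of disjoint sets $\mathbf S_1,\mathbf S_2$ such that $m(i,a)=\sup_bq_i(a,b)<\infty$ for all $i\in\mathbf S_1$, $a\in\mathbf A(i)$, and $m(i,b)=\sup_aq_i(a,b)<\infty$ for all $i\in\mathbf S_2$, $b\in\mathbf B(i)$.

Thus at each state one player may have arbitrarily fast actions. Nothing relates the rates at different states, and the process may explode. Assumption 2 holds whenever at each state one of the two action sets is finite.

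A *history* $x=(i_0,t_1,i_1,\dots,t_n,i_n)$ lists the initial state and the epochs and targets of the jumps so far, with $t_0=0$. A *policy* for I is a Borel function $\pi(x,t)\in\mathbf A(i_n)$, $t>t_n$, giving the action used at $t$ if no further jump has occurred. When $i_n\in\mathbf S_1$ we require $m(i_n,\pi(x,t))$ to be bounded on bounded intervals of $t$. Policies $\rho$ for II are defined in the same way, with the requirement placed on $\mathbf S_2$. Policies are deterministic, and neither player sees the other's actions.

Given $x$, the next jump occurs at $t$ and leads to $j$ with density
$$q_{i_nj}(\pi(x,t),\rho(x,t))\exp\Big\{-\int_{t_n}^tq_{i_n}(\pi(x,s),\rho(x,s))\,ds\Big\}.$$
For a given initial state this defines the law of the trajectory $X=(i_0,t_1,i_1,\dots)$, which may be finite or infinite. If the epochs accumulate, play ends there.

A *payoff* is any bounded Borel function $f$ of $X$. It may depend on the exact epochs, on the long run behavior of the process, or on the manner of explosion. Player I maximizes and player II minimizes $\Psi(\pi,\rho)=Ef(X)$. The problem is to decide when the game has a *value*, that is, when
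$$\sup_\pi\inf_\rho\Psi(\pi,\rho)=\inf_\rho\sup_\pi\Psi(\pi,\rho).\tag{1.1}$$

Kakumanu [5] solved the one-player discounted problem with countable states and actions and uniformly bounded rates. Zachrisson [16], Levy [7] and Neyman [14] studied continuous time games with finitely many states. Guo and Hernández-Lerma [2], [3] treated average and discounted payoffs with unbounded rates, under drift conditions which exclude explosion. For recent work with stopping see [18]. In discrete time, Martin [11] and Maitra and Sudderth [9] obtained a value for every bounded Borel payoff when the states are countable and the action sets finite; see [17] for unbounded payoffs. For uncountably many states, [9] uses finitely additive probabilities, and the measurable theory in [8] concerns the lim sup payoff. We know of no theorem covering all Borel payoffs in continuous time, even for finite state and action sets.

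For a bounded vector $h$ write $K_i(a,b)h=\sum_{j\ne i}q_{ij}(a,b)h_j$, and let $e$ be the vector of ones. In this paper we show that, under Assumptions 1 and 2, the game has a value for every initial state and every payoff *if and only if*
$$\inf_b\sup_aK_i(a,b)(h-\eta e)\le\sup_a\inf_bK_i(a,b)h\quad\text{for all }i,\text{ all bounded }h,\text{ all }\eta>0.\tag{1.2}$$
Infinite values are allowed in (1.2). At a state with bounded rates it is the minimax condition of Isaacs [4].

We deduce that every game with finite action sets has a value when the players may randomize privately, whatever the rates. We then turn to any finite number of players who observe one another's actions, with rates bounded at each state separately. There we find the exact condition for $\varepsilon$-equilibria to exist for all payoffs. It holds when the action sets are finite and mixed actions are used and observed. The policies obtained depend in general on the whole history.

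The discrete time theorems do not apply directly. Between jumps each player chooses a function of time, and there are uncountably many histories, on which Martin's strategies need not be measurable. We treat the first difficulty by the truncation of the action set used in [5]. For the second we play the auxiliary game of [11] with sets of positive measure in place of histories. The exhaustion by disjoint replies comes from the theory of the Banach–Mazur game [15].

**2. Bounds on the expected payoff.** Fix the initial state and numbers $\delta(i)\in(0,1]$. Except in Section 4 we take $\delta(i)=1$. Divide the play into *stages*: a stage starting in $i$ ends at the first jump or after time $\delta(i)$, whichever comes first. Its outcome lies in
$$Z=\{\varnothing\}\cup(\mathbf S\times(0,1)).$$
Here $\varnothing$ means no jump, and $(j,t)$ means a jump to $j$ at time $t$ after the start of the stage. Each $\omega\in Z^\infty$ determines a trajectory, impossible outcomes being read as $\varnothing$. We therefore regard $f$ as a Borel function on $Z^\infty$, and normalize it so that $0\le f\le1$. Write $\omega^n$ for the first $n$ terms of $\omega$.

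A *control* is a player's action function during one stage, subject to the requirement of Section 1. A policy amounts to a jointly Borel choice of a control for every $z\in Z^n$, $n\ge0$.

Let $\mu$ be a probability on $Z$ with positive mass at $\varnothing$ and a positive constant density on each $\{j\}\times(0,1)$. Under any policies the law of $\omega^n$ is absolutely continuous with respect to $\mu^n$. On $Z^n$, "a.e." refers to $\mu^n$, and a *positive set* is a Borel set of positive $\mu^n$-measure. The space $Z^0$ is a single point.

We first consider one stage, starting in $i$, with $\delta=\delta(i)$ and a Borel payoff $\varphi:Z\to[0,1]$. Let $\varphi(t)$ be the vector $(\varphi(j,t))_j$. For controls $a(\cdot),b(\cdot)$ put
$$\lambda(t)=q_i(a(t),b(t)),\qquad R(t)=e^{-\int_0^t\lambda},\qquad L(t,u,a,b)=K_i(a,b)(\varphi(t)-ue).$$
The function $\lambda$ is bounded, and the expected payoff is
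$$J=\int_0^\delta R(t)K_i(a(t),b(t))\varphi(t)\,dt+R(\delta)\varphi(\varnothing).$$
For every absolutely continuous $u$ we have $(Ru)'=R(u'-\lambda u)$, and hence
$$J=u(0)+R(\delta)[\varphi(\varnothing)-u(\delta)]+\int_0^\delta R(t)[u'(t)+L(t,u(t),a(t),b(t))]\,dt.\tag{2.1}$$

LEMMA 2.1. *Suppose* (1.2) *holds. Then the one-stage game has a value, and for every $\eta>0$ each player has a control which guarantees it to within $2\eta$. If $\varphi$ is jointly Borel in an additional parameter, so are the value and these controls.*

PROOF. Condition (1.2) is unchanged when the players are interchanged, as is seen on replacing $h$ by $\eta e-h$. So we may suppose $i\in\mathbf S_1$. Enumerate both action sets, let $\mathbf A_n$ consist of the first $n$ actions of I, and put
$$H_n(t,u)=\max_{a\in\mathbf A_n}\inf_bL(t,u,a,b),\qquad H(t,u)=\sup_nH_n(t,u).$$
By Assumption 2, $H_n$ is bounded for bounded $u$ and Lipschitz in $u$, uniformly in $t$. It is nonincreasing in $u$, and $H_n(t,0)\ge0\ge H_n(t,1)$. Hence
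$$u_n(t)=\varphi(\varnothing)+\int_t^\delta H_n(s,u_n(s))\,ds\tag{2.2}$$
has a unique solution. By comparison, $0\le u_n\le u_{n+1}\le1$. Let $u=\lim u_n$. We show that the value is $u(0)$.

Player I takes the first $n$ with $u_n(0)\ge u(0)-\eta$. At time $t$ he uses the first action attaining the maximum in $H_n(t,u_n(t))$. This control has finite range. By (2.1), applied to $u_n$, it gives $J\ge u_n(0)$ against every control of II.

At time $t$ player II uses the first action $b(t)$ such that
$$\sup_aL(t,u(t)+\eta,a,b(t))\le H(t,u(t))+\eta.$$
One exists by (1.2), since $H\ge H_1>-\infty$. Let $a(\cdot)$ be any control of I and apply (2.1) to $u_n+\eta$. Since $H_n(t,u_n)\ge H_n(t,u)$,
$$J\le u_n(0)+\eta+\int_0^\delta R\,[L(t,u+\eta,a,b)+\lambda(u-u_n)-H_n(t,u)]\,dt.$$
Let $n\to\infty$, using bounded convergence for the middle term and monotone convergence for the last. We obtain $J\le u(0)+2\eta$.

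The Picard iterates for (2.2) are jointly Borel in any parameter. Every choice above takes the first element of a countable list satisfying a Borel condition. This proves the last assertion. □

For a Borel $\varphi:Z^{n+1}\to[0,1]$, let $\Phi_n\varphi(z)$ be the value of the stage following $z\in Z^n$, with payoff $\varphi(z,\cdot)$. Then $\Phi_n\varphi$ is a Borel function with values in $[0,1]$, and $\Phi_n1=1$. Absolute continuity and Fubini's theorem give, for Borel $C\subset Z^n$ and $c\ge0$,
$$\varphi\le\psi+c\ \text{ a.e. on }C\times Z\quad\Longrightarrow\quad\Phi_n\varphi\le\Phi_n\psi+c\ \text{ a.e. on }C.\tag{2.3}$$

A *subsolution from $n$* is a sequence of Borel functions $v_m:Z^m\to[0,1]$, $m\ge n$, such that
$$v_m\le\Phi_mv_{m+1}\ \text{a.e.},\qquad\liminf_mv_m(\omega^m)\le f(\omega)\ \text{ for every }\omega.$$
A *supersolution from $n$* is such a sequence $w_m$ with
$$w_m\ge\Phi_mw_{m+1}\ \text{a.e.},\qquad\limsup_mw_m(\omega^m)\ge f(\omega)\ \text{ for every }\omega.$$
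The constants $0$ and $1$ are a subsolution and a supersolution respectively. Given $\varepsilon>0$, we always write $\varepsilon_m=\varepsilon2^{-m-1}$.

THEOREM 2.2. *Suppose* (1.2) *holds and let $\varepsilon>0$.*

(a) *If $v$ is a subsolution from $0$, there is a $\pi$ with $\Psi(\pi,\rho)\ge v_0-\varepsilon$ for all $\rho$.*

(b) *If $w$ is a supersolution from $0$, there is a $\rho$ with $\Psi(\pi,\rho)\le w_0+\varepsilon$ for all $\pi$.*

PROOF. After $z\in Z^m$, let $\pi$ use the control of Lemma 2.1 which guarantees $\Phi_mv_{m+1}(z)-\varepsilon_m$. Sets of $\mu^m$-measure zero have probability zero under every $\rho$. Hence $v_m(\omega^m)+\sum_{k<m}\varepsilon_k$ is a bounded submartingale. So $v_m(\omega^m)$ converges almost surely, and its limit has expectation at least $v_0-\varepsilon$. The limit is at most $f$, which proves (a). Part (b) is symmetric. □

It remains to show that there is no gap between subsolutions and supersolutions.

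**3. Existence of the value.** The next two lemmas hold for any operators $\Phi_n$ which take $[0,1]$-valued Borel functions on $Z^{n+1}$ to such functions on $Z^n$ and satisfy $\Phi_n1=1$ and (2.3). We use them again in Section 4.

We need Martin's theorem [10], in the form given in [6, Theorem 20.5]. Let two players alternately choose moves from an arbitrary set, with perfect information and with a legal move always available. Give the set of runs the product of the discrete topologies. If the runs won by the first player form a Borel set, then one of the players has a winning strategy.

LEMMA 3.1. *Let $C\subset Z^n$ be positive, $c\in[0,1]$ and $\varepsilon>0$. There is a positive $C'\subset C$ and either a subsolution from $n$ with $v_n\ge c-\varepsilon$ on $C'$, or a supersolution from $n$ with $w_n\le c+\varepsilon$ on $C'$.*

PROOF. By a Borel isomorphism identify $Z$ with $[0,1]$, and give $Z^m$ the maximum metric. Two auxiliary players, Proposer and Challenger, start from $(C_n,c_n)=(C,c)$. Round $m\ge n$ is played as follows.

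(i) Proposer chooses a positive $D_m\subset C_m$ of diameter at most $2^{-m}$, and a Borel $\varphi_m:Z^{m+1}\to[0,1]$ with $\Phi_m\varphi_m\ge c_m$ on $D_m$.

(ii) Challenger chooses a positive $C_{m+1}\subset D_m\times Z$, and $c_{m+1}\in[0,1]$ with $c_{m+1}\le\varphi_m$ on $C_{m+1}$.

Legal moves exist, since one may take $\varphi_m=1$ and $c_{m+1}=0$. The compact sets $\overline D_m\times Z^\infty$ decrease to a single point $\omega$. Proposer wins if $\liminf c_m\le f(\omega)$. Both $\omega$ and the sequence $(c_m)$ depend continuously on the run, so the winning set is Borel. One of the players therefore has a winning strategy.

*Case 1: Proposer has a winning strategy.* We select countably many positions consistent with it, beginning with his first move $(D_n,\varphi_n)$. Suppose a selected position ends with $(D_m,\varphi_m)$. Consider those moves of Challenger for which
$$c_{m+1}\le\varphi_m\le c_{m+1}+\varepsilon_m\quad\text{on }C_{m+1}.$$
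Every positive subset of $D_m\times Z$ contains the set $C_{m+1}$ of such a move. Take a maximal family of these moves for which the sets $D_{m+1}$ in Proposer's replies are pairwise disjoint. The family is countable, because these sets are positive. By maximality they cover $D_m\times Z$ up to a null set. Select the resulting positions.

The selected sets $D_m$ of one level are disjoint. Define $\gamma_m$ on $Z^m$ to be the corresponding number $c_m$ on each of them, and $0$ elsewhere. For each selected position, $\varphi_m\le\gamma_{m+1}+\varepsilon_m$ a.e. on $D_m\times Z$. By (i) and (2.3),
$$\gamma_m\le\Phi_m\gamma_{m+1}+\varepsilon_m\quad\text{a.e. on }Z^m.$$
If $\omega^m$ lies in a selected set for every $m\ge n$, these sets belong to one run consistent with the strategy, and the point of that run is $\omega$. Otherwise $\gamma_m(\omega^m)=0$ for all large $m$. In both cases $\liminf\gamma_m(\omega^m)\le f(\omega)$.

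By (2.3), $v_m=(\gamma_m-\varepsilon2^{-m})^+$ is a subsolution. It satisfies $v_n\ge c-\varepsilon$ on $C'=D_n$.

*Case 2: Challenger has a winning strategy.* This strategy never chooses $c_{m+1}=0$, for Proposer would then win by playing $\varphi=0$ forever.

Let $p$ be a position consistent with the strategy and ending with $(C_m,c_m)$. To each legal move of Proposer at $p$ the strategy gives a reply $(C^*,c^*)$. Associate with the reply the function equal to $c^*$ on $C^*$ and to $1$ elsewhere. The essential infimum of all these functions is the pointwise infimum $\psi_p$ of a countable subfamily. Fix a list of moves of Proposer which produce this subfamily. We claim that
$$\Phi_m\psi_p\le c_m\quad\text{a.e. on }C_m.\tag{3.1}$$
If not, then $\Phi_m\psi_p\ge c_m+\eta$ for some $\eta>0$ on a positive $D\subset C_m$ of diameter at most $2^{-m}$. By (2.3), after a null set is removed from $D$, the move $(D,(\psi_p-\eta)^+)$ is legal. Let $(C^*,c^*)$ be the reply. By (ii), $c^*\le(\psi_p-\eta)^+$ on $C^*$. By the definition of $\psi_p$, we have $\psi_p\le c^*$ a.e. on $C^*$. As $C^*$ is positive, $c^*\le(c^*-\eta)^+$. Thus $c^*=0$, a contradiction.

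We now assign positions to certain points $z\in Z^m$, so that $z$ belongs to the last set $C_m$ of its position. Points of $C$ receive the initial position. Suppose $z$ has position $p$, and let $z'\in\{z\}\times Z$ satisfy $\psi_p(z')<1$. Take the first listed move whose reply has
$$z'\in C^*,\qquad c^*\le\psi_p(z')+\varepsilon_m,$$
and assign to $z'$ the position $p$ extended by this move and reply. No other point receives a position. Each level uses countably many positions, each on a Borel set.

Let $\gamma_m(z)$ be the last number $c_m$ of the position of $z$, or $1$ if $z$ has no position. If $z$ has position $p$, then $\gamma_{m+1}(z,\cdot)\le\psi_p(z,\cdot)+\varepsilon_m$. By (3.1) and (2.3),
$$\Phi_m\gamma_{m+1}\le\gamma_m+\varepsilon_m\quad\text{a.e. on }Z^m.$$
If every $\omega^m$, $m\ge n$, has a position, these positions form a run won by Challenger, whose point is $\omega$. Otherwise $\gamma_m(\omega^m)=1$ for all large $m$. In both cases $\liminf\gamma_m(\omega^m)\ge f(\omega)$.

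Hence $w_m=\min(1,\gamma_m+\varepsilon2^{-m})$ is a supersolution, with $w_n\le c+\varepsilon$ on $C'=C$. □

LEMMA 3.2. *For every $n$ and $\varepsilon>0$ there are a subsolution $v$ and a supersolution $w$ from $n$ with $w_n\le v_n+\varepsilon$ a.e.*

PROOF. Call a positive subset of $Z^n$ *good* if some such pair satisfies the inequality on it. Choose an integer $l\ge3/\varepsilon$. Starting from any positive set, apply Lemma 3.1 with accuracy $1/l$ and $c=1/l,2/l,\dots,1$ in turn, each time within the set last obtained.

If a supersolution first appears at $c=k/l$, then on the current set $w_n\le(k+1)/l$ and $v_n\ge(k-2)/l$. Here $v$ is the preceding subsolution, or $0$ if $k=1$. If no supersolution appears, then $v_n\ge1-1/l$ on the last set, and we take $w=1$. So every positive set contains a good set.

A maximal disjoint family of good sets is therefore countable and covers $Z^n$ up to a null set. On the extensions of each member use the pair belonging to it. Elsewhere use $v=0$ and $w=1$. By (2.3) with $c=0$, this gives a subsolution and a supersolution. □

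We can now prove the main theorem.

THEOREM 3.3. *Under Assumptions 1 and 2 the following are equivalent.*

(i) *The game has a value for every initial state and every bounded Borel payoff.*

(ii) *Condition* (1.2) *holds.*

PROOF. Assume (ii). By Lemma 3.2 with $n=0$ and Theorem 2.2, the two sides of (1.1) differ by at most $3\varepsilon$, for every $\varepsilon>0$. This gives (i).

Suppose (1.2) fails at $i$. By symmetry let $i\in\mathbf S_1$. There are $h$, $\eta>0$ and real numbers $c_1,c_2$ with
$$\sup_a\inf_bK_i(a,b)h<c_1<c_2<\inf_b\sup_aK_i(a,b)(h-\eta e).$$
Choose $\theta>0$ with $\theta\max(|c_1|,|c_2|)\le\eta/2$. Start in $i$. Let the payoff be $h_j-\eta/2$ if the first jump occurs before $\theta$ and leads to $j$, and $0$ otherwise. With $R$ and $\lambda$ referring to the first sojourn,
$$\Psi=\int_0^\theta R\,K_i(a,b)(h-\tfrac\eta2e)\,dt,\qquad0\le\theta-\int_0^\theta R\,dt\le\theta\,(1-R(\theta))=\theta\int_0^\theta R\lambda\,dt.$$

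Against any $a(\cdot)$, player II can use the first $b(t)$ with $K_i(a(t),b(t))h<c_1$. Then
$$\Psi\le c_1\int_0^\theta R\,dt-\frac\eta2\int_0^\theta R\lambda\,dt\le c_1\theta.$$

Against any $b(\cdot)$, let $a(t)$ be the first action with $K_i(a(t),b(t))(h-\eta e)>c_2$. Replace it by a fixed action $a_1$ on the set $T_n=\{t<\theta:a(t)\notin\mathbf A_n\}$, so that it has finite range. The corresponding calculation gives
$$\Psi\ge c_2\theta-\big[|c_2|+m(i,a_1)(\|h\|+\eta)\big]\,|T_n|,$$
and the Lebesgue measure $|T_n|$ tends to $0$. The left side of (1.1) is thus at most $c_1\theta$, and the right side is at least $c_2\theta$. □

The *mixed extension* of a model has as actions the finitely supported probability vectors with rational entries. The rates are extended linearly in each player's action. This is again a model with countable action sets.

COROLLARY 3.4. *Suppose Assumption 1 holds and at each state at least one action set is finite. Then the mixed extension has a value for every initial state and every bounded Borel payoff.*

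PROOF. Suppose $\mathbf B(i)$ is finite; the other case is symmetric. Then $i$ may be placed in $\mathbf S_1$ for the extension. Let $c$ be the right side of (1.2) for the extension. We may assume $c<\infty$.

The minimax theorem for $\mathbf A_n\times\mathbf B(i)$ gives a probability vector $y^n$ with $K_i(a,y^n)h\le c$ for $a\in\mathbf A_n$. A limit point $y^*$ satisfies this for all $a$. Choose a rational probability vector $y$ with the same support and with $\|h\|\,|y_b-y_b^*|\le\eta y_b$ for all $b$. Then
$$K_i(a,y)h\le K_i(a,y^*)h+\eta\,q_i(a,y).$$
So $K_i(a,y)(h-\eta e)\le c$ for every $a$, and hence for every mixture of the $a$'s. This is (1.2). □

When all action sets are finite, mixed actions can be replaced by ordinary randomization. A *lottery* is a policy of the original model which depends, in a jointly Borel way, on a private sequence of independent uniform variables. For each mixed action $p$, fix a step function $g_p$ on $[0,1)$ with distribution $p$.

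THEOREM 3.5. *Suppose Assumption 1 holds and all action sets are finite. For every initial state and every bounded Borel payoff the game has a value in lotteries, equal to that of the mixed extension.*

PROOF. Let $\pi$ be a policy of I in the mixed extension. Consider a stage in state $i$ in which $\pi$ prescribes $p(t)$, and let $M=\max_{a,b}q_i(a,b)$. Divide the stage into $l$ equal cells and draw a fresh uniform variable $U$ for each. At time $t$ play $g_{p(t)}(U)$, with the $U$ of the current cell.

Fix any control of II. Let $\bar\lambda$ and $\bar R$ be the rate and survival function under $p(\cdot)$. The random variable $\int_0^t\lambda$ has mean $\int_0^t\bar\lambda$. It is a sum of at most $l$ independent terms in $[0,M/l]$. Therefore $E|R(t)-\bar R(t)|\le M/\sqrt l$, and
$$\sum_{j\ne i}\big|E[R(t)q_{ij}(a(t),b(t))]-\bar R(t)q_{ij}(p(t),b(t))\big|\le M^2/\sqrt l.$$
The two laws of the outcome thus differ in total variation by at most $(M+M^2)/\sqrt l$.

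After $m$ stages choose $l$ so that this bound is at most $\varepsilon_m$. The uniform variables of a stage are used in no other stage, so the law of the play is generated by these averaged one-stage laws. It is within $\varepsilon$ of the law under $\pi$, against every policy of II.

Hence I can guarantee the value of the mixed extension, up to any positive error, against all policies and so against all lotteries. The same holds for II. □

**4. Equilibria with several players.** Let there now be $N$ players, with countable action sets and payoffs $f^1,\dots,f^N$. Each maximizes his own expected payoff. Write $a=(a^k,a^{-k})$ for an action profile. In this section we assume that the rates are nonnegative and that
$$M(i)=\sup_aq_i(a)<\infty\quad\text{for each }i.$$
The numbers $M(i)$ are otherwise arbitrary. As in [14], the players observe one another's actions.

A *monitoring profile* consists of stage lengths $\delta(i)$ and a rule for each player. The rule chooses his control at the start of each stage, as a Borel function of the earlier outcomes and of the actions used so far by all players. Action functions are taken up to null sets, with the metric of convergence in measure. Such a profile determines the law of the play, also when one rule is replaced by a policy.

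The profile is an *$\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by such a replacement. Since the other rules are deterministic, everything a deviating player observes is a function of the trajectory. Policies therefore also cover deviations which react to the other players without delay.

Put $H_i^k(h)=\inf_{a^{-k}}\sup_{a^k}K_i(a)h$. The condition which takes the place of (1.2) is
$$\sum_kH_i^k(h^k)\le\sup_aK_i(a)\sum_kh^k\quad\text{for all }i\text{ and all bounded }h^1,\dots,h^N.\tag{4.1}$$

For a stage in $i$ with payoff $\varphi:Z\to[0,1]$, let $\Phi^k\varphi=u(0)$, where
$$u(t)=\varphi(\varnothing)+\int_t^\delta H_i^k(\varphi(s)-u(s)e)\,ds.\tag{4.2}$$
The integrand is Lipschitz in $u$ with constant $M(i)$. By comparison and Picard iteration, the resulting operators $\Phi_n^k$ have the properties required in Lemmas 3.1 and 3.2.

LEMMA 4.1. *Let $\eta>0$ and let $\varphi^1,\dots,\varphi^N:Z\to[0,1]$ be Borel one-stage payoffs.*

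(a) *The players other than $k$ have controls which keep the expectation of $\varphi^k$ at most $\Phi^k\varphi^k+\eta$, whatever $k$ does.*

(b) *If* (4.1) *holds, there are controls under which the expectation of $\varphi^k$ is at least $\Phi^k\varphi^k-2\eta$ for all $k$ simultaneously.*

*The controls can be chosen jointly Borel in a parameter.*

PROOF. Let $u^k$ solve (4.2) for $\varphi^k$, and put
$$h^k(t)=\varphi^k(t)-u^k(t)e,\qquad d_k(t,a)=K_i(a)h^k(t)-H_i^k(h^k(t)).$$
By (2.1), the expectation of $\varphi^k$ is
$$\Phi^k\varphi^k+\int_0^\delta R(t)\,d_k(t,a(t))\,dt.\tag{4.3}$$
For (a), take at time $t$ the first $a^{-k}$ with $\sup_{a^k}d_k(t,a)\le\eta$.

For (b), apply (4.1) to the vectors $\beta_kh^k(t)$, where $\beta_k\ge0$. This gives $\sup_a\sum_k\beta_kd_k(t,a)\ge0$. By the separation theorem, the convex hull of the vectors $d(t,a)$ meets the open set $(-\eta,\infty)^N$. Let $p(t)$ be the first finitely supported rational mixture of profiles with $\sum_ap_a(t)d_k(t,a)>-\eta$ for all $k$.

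Define $g_p$ as before, and set $a_l(t)=g_{p(t)}(lt\bmod1)$. For every bounded Borel $F$,
$$\int_0^\delta F(t,a_l(t))\,dt\to\int_0^\delta\sum_ap_a(t)F(t,a)\,dt.$$
This is the Riemann–Lebesgue lemma for periodic functions, applied on each of the countably many sets where $p(t)$ is constant. In particular the survival functions $R_l$ converge pointwise and boundedly. The integral in (4.3) therefore has a limit which is at least $-\eta$. Use the first $l$ for which it is at least $-2\eta$ for all $k$. □

The next proof follows the plan of Mertens and Neyman for games of perfect information [13]: keep each player near or above his punishment level, and punish the first deviation. Prompt detection in continuous time is the idea of [14]. The restarting device is used in discrete time in [12] and [1].

THEOREM 4.2. *Suppose $M(i)<\infty$ for each $i$. An $\varepsilon$-equilibrium in monitoring profiles exists for every $\varepsilon>0$, every initial state and all bounded Borel payoffs if and only if* (4.1) *holds.*

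PROOF. Assume (4.1), and normalize so that $0\le f^k\le1$. Choose $\delta(i)$ with $\delta(i)M(i)\le\varepsilon$. Under any controls, a stage then has outcome $\varnothing$ with probability at least $1-\varepsilon$.

*The plan.* For each $k$ and $n$, apply Lemma 3.2 to $f^k$ and the operators $\Phi_m^k$. Suppressing $k$, we obtain a subsolution $v^n$ and a supersolution $w^n$ from $n$ with $w_n^n\le v_n^n+\varepsilon$ a.e.

Along a play define $s(0)=0$. Put $s(n+1)=n+1$ if $v_{n+1}^{n+1}>v_{n+1}^{s(n)}+\varepsilon$, and call this a *restart*. Otherwise put $s(n+1)=s(n)$. Let $V_n=v_n^{s(n)}$. Then $V_n\ge v_n^n-\varepsilon$.

After $n$ stages the plan uses the controls of Lemma 4.1(b), with error $\varepsilon_n$, for the $N$ payoffs $v_{n+1}^{s(n)}$. Let $P$ be the law of the plan and $\mathscr F_n$ the $\sigma$-field generated by $\omega^n$. For each player,
$$E[V_{n+1}\mid\mathscr F_n]\ge V_n-\varepsilon_n+\varepsilon P(\text{restart at }n+1\mid\mathscr F_n).$$
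Since $0\le V_n\le1$, the expected number of restarts is finite and $V_n$ converges almost surely. After the last restart $V_n$ follows a single subsolution, so $\lim V_n\le f^k$. Consequently
$$E[f^k\mid\mathscr F_n]\ge V_n-\varepsilon\ge w_n^n-3\varepsilon.\tag{4.4}$$

*The punishment.* The players follow the plan until, at the end of some stage $n$, one of them is seen to have departed from it on a set of positive measure. Let $k$ be the least such player. From then on the others use the controls of Lemma 4.1(a) for his payoffs $w_{m+1}^n$, with errors $\varepsilon_m$, $m\ge n$. His own rule continues to prescribe the plan. By the supermartingale argument of Theorem 2.2, his conditional expected payoff is at most $w_n^n+\varepsilon$, whatever he does.

*Deviations.* Let $k$ use any policy, and let $P'$ be the resulting law. Let $\tau$ be the first $n$ such that the control he chooses after $\omega^n$ differs from the plan on a set of positive measure. Then $\{\tau=n\}\in\mathscr F_n$. The laws $P$ and $P'$ agree on $\mathscr F_n$ within $\{\tau\ge n\}$. Hence they agree on all events within $\{\tau=\infty\}$.

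On $\{\tau=n\}$ put $Y=w_{n+1}^{n+1}(\omega^n,\varnothing)$. If the next outcome is $\varnothing$, the whole control is observed and punishment begins. Under either law this outcome has conditional probability at least $1-\varepsilon$. So the punishment bound and (4.4) give
$$E'[f^k\mid\mathscr F_n]\le Y+2\varepsilon,\qquad E[f^k\mid\mathscr F_n]\ge Y-4\varepsilon\qquad\text{on }\{\tau=n\}.$$
Summing over $n$, the gain is at most $6\varepsilon$. As $\varepsilon$ is arbitrary, (4.1) is sufficient.

Conversely, let the left side of (4.1) exceed the right side $c$ by $\gamma>0$ at some $i,h^1,\dots,h^N$. Start in $i$. Let $f^k=h_j^k$ if the first jump occurs before $\theta$ and leads to $j$, and $f^k=0$ otherwise. On $[0,\theta]$ we have $1-R(t)\le M(i)\theta$. So the expected payoffs under any profile sum to at most $c\theta+O(\theta^2)$.

In each stage the controls of the others are fixed at its start. Player $k$ can therefore choose his actions so that $K_i(a(t))h^k\ge H_i^k(h^k)-\theta$ until the first jump. He then obtains at least $\theta H_i^k(h^k)-O(\theta^2)$. The gains of the $N$ players from these deviations sum to at least $\gamma\theta-O(\theta^2)$, uniformly over profiles. For a small fixed $\theta$ this excludes $\varepsilon$-equilibria for small $\varepsilon$. □

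COROLLARY 4.3. *In either of the following cases, $\varepsilon$-equilibria in monitoring profiles exist for all $\varepsilon>0$, all initial states and all bounded Borel payoffs.*

(a) *The model is the mixed extension of one with finite action sets and finite total rates, the mixed actions being observed.*

(b) *$M(i)<\infty$ for each $i$, and $q_{ij}(a)=\sum_kq_{ij}^k(a^k)$ with nonnegative terms.*

PROOF. In case (a), a Nash equilibrium of the finite game with payoffs $K_i(a)h^k$ gives each player at least $H_i^k(h^k)$. By continuity, the restriction to rational mixtures does not change either side of (4.1). In case (b), let each player $k$ maximize $\sum_jq_{ij}^k(a^k)h_j^k$ to within $\eta$. He then receives at least $H_i^k(h^k)-\eta$. In both cases summation over $k$ gives (4.1). □

**5. Some further results.** We first return to the discounted criterion of [5]. Let $r(i,a,b)$ be bounded and $\alpha>0$. Let the return be the expected integral of $e^{-\alpha t}r$ up to explosion, with $r$ extended linearly to mixed actions. Write val for the value of a matrix game.

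THEOREM 5.1. *Suppose Assumption 1 holds and at each state at least one action set is finite. Then the discounted game, in the mixed extension, has a value $g_i$ from every state $i$. If all action sets are finite, $g$ is a bounded solution of*
$$\alpha g_i=\operatorname{val}\Big\{r(i,a,b)+\sum_{j\ne i}q_{ij}(a,b)(g_j-g_i)\Big\}.\tag{5.1}$$

PROOF. Take $c>\|r\|$. Add two absorbing states $+$ and $-$, entered at the rates $\alpha(c\pm r)/(2c)$. Let the payoff be $\pm c/\alpha$ on absorption in $\pm$, and $0$ otherwise. The total rate of absorption is $\alpha$, and the expected payoff equals the discounted return. Corollary 3.4 gives the value.

Now let the action sets be finite, and put $g_\pm=\pm c/\alpha$. Each player can follow a nearly optimal control in the first stage by a nearly optimal policy from the next state. Hence $g_i$ is the value of the stage with payoff $\varphi(j,t)=g_j$, $\varphi(\varnothing)=g_i$. Lemma 2.1 applies to it after an affine change of scale.

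The functions $H_n$ of that lemma are now uniformly Lipschitz and independent of $t$. So $u=\lim u_n$ solves $-u'=H(u)$, where
$$H(u)=\operatorname{val}\Big\{r(i,a,b)-\alpha u+\sum_{j\ne i}q_{ij}(a,b)(g_j-u)\Big\},$$
the sum being over the original states. Moreover $u(0)=u(1)=g_i$. A solution of an autonomous scalar Lipschitz equation is constant or strictly monotone. Thus $H(g_i)=0$, which is (5.1). □

Uniqueness in (5.1) is not asserted; it fails already for an uncontrolled explosive birth process.

Finally, Assumption 2 cannot be dropped from Theorem 3.3.

EXAMPLE 5.2. Let $\mathbf S=\{0,1\}$, with $1$ absorbing. At $0$ let both players choose nonnegative integers, and let $q_{01}(a,b)=a+b$. Require their action functions to be locally bounded, so that the process is defined. For every $h$, the lower and upper values of $(a+b)h_1$ agree: both are $+\infty$, $0$ or $-\infty$, according to the sign of $h_1$. So (1.2) holds.

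Start at $0$. Let $f=1$ if the jump epoch lies in $\bigcup_{k\ge0}(2^{-2k-1},2^{-2k}]$, and $f=0$ otherwise. Fix a policy of either player. It is bounded on $[0,1]$. The other player selects an interval near $0$ on which a jump is favorable to him, plays $0$ before it, and plays a very large action on it. He wins with probability arbitrarily close to one. The two sides of (1.1) are therefore $0$ and $1$.
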